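# Two-Factor Formulations of the Modified Schatten-p Norm via Convex Regularizers With Lower and Upper Bounds on the Width

Claude

*Autonomous unpublished manuscript*

***Abstract*— The nuclear norm of a rank-$r$ matrix is the minimum of a convex function over its factorizations $UV^T$ with $r$ columns. Zhang et al. asserted that their modified Schatten-p norm has no formulation of this kind. We determine when it has one, for a common smoothing parameter and arbitrary extended-valued convex regularizers. Firstly, $r$ columns suffice if and only if $p\ge 9/17$. Secondly, for $1/2\le p<9/17$ a formulation still exists, but it needs spare columns and must break the rotational symmetry of the factorization. Thirdly, in this range the least number of spare columns is $\lceil (9/17-p)^2r\rceil$ up to absolute constant factors, provided that both matrix dimensions are at least $C_pr$, where $C_p$ depends only on $p$. The upper bound holds in all dimensions. Finally, no width suffices for $p<1/2$. The lower bounds extend to smooth, concave, unbounded singular value penalties and assume no symmetry of the regularizer.**

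***Index Terms*— Low-rank matrix recovery, modified Schatten-p norm, matrix factorization, overparameterization, concentration of measure.**

## I. Introduction

THIS paper concerns the low-rank recovery model of Zhang et al. [1],

$$\min_{X\in\mathbb R^{m\times n}}\ \frac12\|\mathcal A(X)-b\|_F^2+\lambda R(X),\qquad R(X)=\sum_i\frac{\sigma_i(X)}{(\sigma_i(X)+\epsilon)^{1-p}},\tag{1}$$

where $\mathcal A$ is linear, $\lambda,\epsilon>0$ and $0<p<1$. The penalty $R$ is the modified Schatten-p norm. In [1] the parameter $\epsilon$ may depend on $i$, while we use one value throughout.

Thresholding methods for Problem (1) compute a singular value decomposition (SVD) in every iteration. For the nuclear norm [2] and the Schatten-p norm [3]–[6], one can instead solve

$$\min_{U\in\mathbb R^{m\times w},\,V\in\mathbb R^{n\times w}}\ \frac12\|\mathcal A(UV^T)-b\|_F^2+\lambda G(U,V)\tag{2}$$

with a small width $w$. When $G$ is convex, as it can be for the Schatten-p norm with $p\ge1/2$, the subproblem in each factor is convex. Zhang et al. state without proof that their penalty cannot be decomposed in this manner. They conclude that its minimization can be made cheaper only by saving iterations.

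Factored formulas for general concave penalties do exist [7]–[9], but their regularizers need not be convex. This leaves two questions:

- If the known formulas give a nonconvex $G$, can another formula give a convex one?
- The known formulas work as soon as $w$ reaches the rank. Can extra columns restore convexity, and how many are needed?

To our knowledge, no earlier lower bound beyond the trivial $w\ge r$ applies to all convex regularizers. TABLE I summarizes our answers.

**TABLE I. Least width of a convex formulation of the modified Schatten-p norm for rank $r$**

| Range of $p$ | Least width |
|---|---|
| $9/17\le p<1$ | $r$ |
| $1/2\le p<9/17$ | between $r+1$ and $5r$ |
| $1/2\le p<9/17$ and $\min(m,n)\ge C_pr$ | $r+\lceil\Theta((9/17-p)^2r)\rceil$ |
| $0<p<1/2$ | $\infty$ |

The contributions are the following:

- We construct convex formulations for $1/2\le p<9/17$. The factors are rotated by angles that depend on the singular values. Near the threshold, one spare column serves a block of order $(9/17-p)^{-2}$ singular values.
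- For smooth, concave, increasing and unbounded $f$, we show that $\sum_if(\sigma_i)$ has a convex formulation of width $r$ exactly when $f(s^2)$ is convex in $s$.
- When that convexity fails, we show that the number of spare columns must grow linearly in $r$, provided that $m,n$ exceed a constant multiple of $r$ depending on $f$. For Problem (1) this matches the construction in both $r$ and $p$.

Section II defines convex formulations and states the main theorem. Section III gives the constructions and Section IV the lower bounds. Section V concludes.

## II. Problem Formulation

### A. Modified Schatten-p Norm

Call $f\in C^\infty[0,\infty)$ *admissible* if it is concave and unbounded, with $f(0)=0$, $f'(0)=1$ and $f'>0$. Every $f$ below is admissible. Put

$$R(X)=\sum_if(\sigma_i(X)),\qquad h(s)=f(s^2),\qquad H(U)=R(UU^T).\tag{3}$$

Rescaling the factors and the regularizer reduces Problem (1) to $\epsilon=1$, that is, to $f_p(x)=x(1+x)^{p-1}$. Differentiation gives

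$$f_p'=(1+px)(1+x)^{p-2},\qquad (xf_p')'=(1+x)^{p-3}\big[1+(3p-1)x+p^2x^2\big].$$

For $p\ge1/2$, it follows that $xf_p'$ is increasing and that

$$f_p'(x)\ge\frac1{2\sqrt{1+x}}.\tag{4}$$

With $x=s^2$ and $\eta=9/17-p$, we have $h_p''(s)=2(1+x)^{p-3}N_p(x)$, where

$$\begin{aligned}N_p(x)&=1+(5p-3)x+p(2p-1)x^2\\&=\Big(1-\frac{3x}{17}\Big)^2-\eta x\Big[5+\Big(\frac{19}{17}-2\eta\Big)x\Big].\end{aligned}\tag{5}$$

The last bracket is positive. Hence $h_p$ is convex exactly when $p\ge9/17$, and convexity is first lost at $s_0=\sqrt{17/3}$.

We measure the loss of convexity by

$$\Delta(f)=\sup_{s_1,s_2>0}\left[1-\frac{h(s_1)+h(s_2)}{2h((s_1+s_2)/2)}\right]\in[0,1],\tag{6}$$

which vanishes exactly when $h$ is convex. Let $1/2\le p<9/17$ and $|s-s_0|\le\sqrt\eta$. Then $4\le x\le7$ and $(1-3x/17)^2\le\eta$, so $N_p(x)\le-19\eta$ and $h_p''(s)\le-\eta/14$. Taking $s_{1,2}=s_0\pm\sqrt\eta$ and using $h_p(s_0)<6$ gives

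$$\Delta(f_p)\ge\eta^2/168.\tag{7}$$

Multiplication by a contraction does not increase $R$, and $R(X)\le\|X\|_*$. We also use the Rotfel'd–Thompson inequality [11] and its consequence for the columns $U_j$ of $U$:

$$R(X+Y)\le R(X)+R(Y),\qquad H(U)\le\sum_jf(\|U_j\|^2).\tag{8}$$

If $xf'$ is nondecreasing, then $f(e^t)$ is increasing and convex. Horn's inequality [12, Th. 3.3.14] then gives

$$R(UV^T)\le\sum_if(\sigma_i(U)\sigma_i(V))\le\tfrac12\big(H(U)+H(V)\big).\tag{9}$$

We write $\mathrm{St}(m,r)$ for the $m\times r$ matrices with orthonormal columns.

### B. Convex Two-Factor Formulations

*Definition 1:* Let $1\le r\le\min(m,n)$. A *formulation of width $w$* is a convex function $G:\mathbb R^{m\times w}\times\mathbb R^{n\times w}\to(-\infty,+\infty]$ with two properties:

1. $G(U,V)\ge R(UV^T)$ for all $U,V$.
2. Every $X$ of rank at most $r$ has a factorization $X=UV^T$ with $G(U,V)=R(X)$. Such a pair is called *tight*.

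The least width of a formulation is denoted by $w^*$. We call $G$ *left-invariant* if $G(O_1U,O_2V)=G(U,V)$ for all orthogonal $O_1,O_2$.

Without convexity the definition would be met trivially by $G=R(UV^T)$. The closest earlier works compare with it as follows:

- [2]–[4] use Schatten norms of the factors. They give formulations of width $r$ for the Schatten-p norm with $p\ge1/2$, and [4] keeps convexity for smaller $p$ by adding factors.
- [5]–[9] use functions of the column norms. In particular, [7] proves $R(X)=\min\sum_jf(\|U_j\|\|V_j\|)$ over $X=UV^T$ for concave $f$.
- [10] starts from a given regularizer and lets the width grow so that the induced penalty becomes a norm. Here the nonconvex penalty is given, and all convex regularizers compete.

When $h$ is convex, the formula of [7] leads directly to the formulation

$$G(U,V)=\frac12\sum_{j=1}^r\big[h(\|U_j\|)+h(\|V_j\|)\big].\tag{10}$$

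Indeed, property 1 follows from (8) and $f(ab)\le h(\frac{a+b}2)\le\frac12(h(a)+h(b))$, and the balanced SVD factorization is tight. Our results concern the case where $h$ is not convex.

### C. Optimal Solutions and the Least Width

Suppose that Problem (1) has a minimizer of rank at most $r$. By Definition 1, Problem (2) then has the same optimal value, and the product of any of its minimizers solves Problem (1). The main result says how wide the factors must be.

***Theorem 1:*** *Consider the modified Schatten-p norm with a common $\epsilon>0$, and let $\eta=9/17-p$.*

*(i) $w^*=r$ if and only if $p\ge9/17$.*

*(ii) If $1/2\le p<9/17$, then, with an absolute constant $C$,*
$$w^*\le\min\{5r,\ r+\lceil C\eta^2r\rceil\}.$$
*If also $\min(m,n)\ge C_pr$, where $C_p$ depends only on $p$, then*
$$w^*\ge r+\lceil\eta^2r/1008\rceil.$$

*(iii) If $p<1/2$, then $w^*=\infty$.*

The formulations constructed for (ii) are closed and left-invariant, and they split into a function of $U$ plus a function of $V$. For left-invariant formulations, the lower bound holds without the condition on $m,n$.

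The middle regime reflects the particular smoothing used in [1]. It does not occur for $(x+\epsilon)^p-\epsilon^p$, whose $h$ is convex for every $p\ge1/2$.

## III. The Constructions

In this section $xf'$ is nondecreasing, and all random variables take finitely many values.

### A. Reduction to a Jensen Inequality

Call a family $\mathcal F$ of $q\times w$ matrices a *Jensen family* if

$$H(\mathbb E\,PF)\le\mathbb E\,H(PF)\tag{11}$$

for every $m\ge q$ and every random $(P,F)\in\mathrm{St}(m,q)\times\mathcal F$. The family *covers* $s\in[0,\infty)^q$ if $FF^T=\mathrm{diag}(s)^2$ for some $F\in\mathcal F$. The next statement uses the standard construction of convex extensions [13].

***Proposition 1:*** *(a) If finitely many Jensen families with $q=1$ and widths $w_l$ each contain $0$ and together cover $[0,\infty)$, then $w^*\le r\sum_lw_l$.*

*(b) If for each $q\le q_0$ a Jensen family of width $q+1$ covers $[0,\infty)^q$, then $w^*\le r+\lceil r/q_0\rceil$.*

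*Proof:* For a Jensen family, let $g$ be the closure of the convex function
$$U\mapsto\inf\{\mathbb EH(PF):\mathbb EPF=U\}.$$
By (11) and the continuity of $H$, we have $g\ge H$, with equality at each $PF$. By (9), $\frac12(g(U)+g(V))\ge R(UV^T)$, with equality at each pair $(PF,QF)$.

Let $G$ be a sum of such functions on disjoint blocks of columns. Property 1 follows from (8). For property 2, write $X=P\,\mathrm{diag}(s)^2Q^T$ with $s\in[0,\infty)^r$. In (a), give each $s_j$ one block from every family, use a block that covers $s_j$, and set the others to zero. In (b), divide the $s_j$ into $\lceil r/q_0\rceil$ groups of size at most $q_0$. ■

### B. Formulations From Planar Arcs

Let $\Gamma\subset\mathbb R^2$ contain $0$ and lie in a sector of opening $\vartheta<\pi/2$. For a random $y\in\Gamma$ with $\sigma=\|\mathbb Ey\|>0$, take an orthonormal basis $b_1=\mathbb Ey/\sigma$, $b_2$, and put
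$$\xi=\langle y,b_1\rangle,\qquad \tau=\langle y,b_2\rangle/\xi,\qquad \mathbb E_\xi[\cdot]=\mathbb E[\xi\,\cdot]/\sigma,$$
with $\tau=0$ when $y=0$. Under the probability $\mathbb E_\xi$, the variable $\tau$ has mean zero and lies in an interval of length at most $\tan\vartheta$. Hence

$$\mathbb E_\xi\tau^2\le\tfrac14\tan^2\vartheta.\tag{12}$$

***Lemma 1:*** *The row vectors $y^T$, $y\in\Gamma$, form a Jensen family if every such random $y$ satisfies*
$$\text{(a) } h(\sigma)\le\mathbb Eh(\|y\|),\qquad\text{(b) }\mathbb E_\xi\tau^2\le f'(\sigma^2).$$

*Proof:* Let $u$ be a random unit vector and $\bar U=\mathbb Euy^T$. If $\sigma=0$, then $y=0$ and there is nothing to prove. Otherwise put $v=1-\|\mathbb E_\xi u\|^2$. Then $\|\bar Ub_1\|^2=\sigma^2(1-v)$, and the Cauchy–Schwarz inequality gives
$$\|\bar Ub_2\|^2=\sigma^2\|\mathbb E_\xi\,\tau(u-\mathbb E_\xi u)\|^2\le\sigma^2v\,\mathbb E_\xi\tau^2 .$$
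By (8) and concavity, $H(\bar U)\le h(\sigma)-\sigma^2v\,[f'(\sigma^2)-\mathbb E_\xi\tau^2]\le\mathbb Eh(\|y\|)$. ■

***Theorem 2:*** *For $f=f_p$ with $1/2\le p<1$, we have $w^*\le5r$.*

*Proof:* By (5), $h_p$ is convex on $[0,1]$, so this interval is a Jensen family of width one. Next consider
$$y(s)=\frac{s}{\sqrt{1+s^2}}\,(s,1),\qquad\|y(s)\|=s.$$
We apply Lemma 1 to the arcs $1\le s\le3$ and $s\ge3$, each with $0$ added. Proposition 1(a) then gives width $(1+2+2)r$.

For (a), note that $y_1=h_{1/2}(s)=\varphi(y_2)$, where $\varphi(z)=z^2/\sqrt{1-z^2}$ is convex and increasing. Define $s_*$ by $h_{1/2}(s_*)=\mathbb Eh_{1/2}(s)$. Then $\mathbb Ey_1=y_1(s_*)$ and $\mathbb Ey_2\le y_2(s_*)$, so $\sigma\le s_*$. The ratio
$$\frac{f_p'(x)}{f_{1/2}'(x)}=\frac{1+px}{1+x/2}(1+x)^{p-1/2}$$
is nondecreasing, so $h_p$ is a convex function of $h_{1/2}$. Thus $h_p(\sigma)\le h_p(s_*)\le\mathbb Eh_p(s)$.

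For (b), the polar angle of $y(s)$ is $\beta=\arctan(1/s)$, so both arcs have $\tan\vartheta\le1/2$. If $\sigma\le3$, then (12) and (4) give $\mathbb E_\xi\tau^2\le1/16\le f_p'(\sigma^2)$.

If $\sigma>3$, we are on the second arc. Let $\beta_0$ be the polar angle of $b_1$. Since $\mathbb E_\xi\tau=0$,
$$\sigma\,\mathbb E_\xi\tau^2\le\mathbb E\,\xi(\tau+\tan\beta_0)^2=\mathbb E\frac{s\sin^2\beta}{\cos(\beta-\beta_0)\cos^2\beta_0}\le\frac3{10}\Big(\frac{10}9\Big)^{3/2}<0.36.$$
On the other hand, (4) gives $\sigma f_p'(\sigma^2)\ge3/(2\sqrt{10})>0.47$. ■

The same device applies to other penalties.

***Theorem 3:*** *Let $f$ be admissible, with $xf'$ nondecreasing and $2xf'(x)>f(x)$ for $x>0$. If $h$ is convex on some half-line $[b,\infty)$, then $w^*\le C_fr$, where $C_f$ depends only on $f$.*

*Proof:* Since $h''(0)=2$, some interval $[0,a]$ is a Jensen family of width one. We may take $b>a$. The ratio $h(s)/s$ is increasing, so replacing $h$ on $[0,b]$ by its chord gives a convex increasing majorant of $h$. Thus $\{0\}\cup[b,\infty)$ is also a Jensen family. By compactness, it remains to cover a neighborhood of each $s_*\in[a,b]$.

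Let $t_*=h(s_*)$ and $\psi(t)=f^{-1}(t)-\alpha^2t^2$. As $\alpha\uparrow s_*/t_*$, the value $\psi(t_*)$ decreases to zero. Meanwhile $\psi'(t_*)$ tends to a negative limit, because $2xf'>f$. For a suitable $\alpha>0$, the function $\sqrt\psi$ is therefore positive, decreasing and concave on an interval $[t_-,t_+]$ around $t_*$.

Take $\Gamma=\{0\}\cup\{(\alpha t,\sqrt{\psi(t)}):t_-\le t\le t_+\}$, on which $h(\|y\|)=t$. Joining $\sqrt\psi$ linearly to the origin gives a concave function $\zeta$ on $[0,t_+]$. Since $f^{-1}(t)/t^2$ is decreasing, $\alpha^2t^2+\zeta(t)^2\le f^{-1}(t)$ there. Jensen's inequality now gives $\sigma^2\le f^{-1}(\mathbb Et)$, which is condition (a) of Lemma 1. Condition (b) follows from (12) after shrinking the interval. ■

### C. One Spare Column for a Block

To obtain the factor $\eta^2$, many singular values must share a spare column. Let $f=f_p$ with $1/2\le p<9/17$. For $0<\rho\le1/4$ define
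$$J=[s_0-\rho,s_0+\rho]\subset[2,3],\qquad c(s)=\rho\min\{(s_0+\rho-s)_+,\,2\rho\}.$$
Then $0\le c\le\mu:=2\rho^2$. Put $\kappa=\mu\sqrt q$ and assume $\kappa\le1/2$. For $s\in[0,\infty)^q$ let $c_j=c(s_j)$ and

$$\nu=\Big(c_1,\dots,c_q,\big(1-\textstyle\sum_jc_j^2\big)^{1/2}\Big)^T,\qquad F(s)=[\mathrm{diag}(s),0]\,(I-2\nu\nu^T).\tag{13}$$

The last factor is a reflection, so this family covers $[0,\infty)^q$. The idea is that averaging differently reflected matrices shrinks their singular values, which offsets the concavity of $h$ on $J$.

Let $(P,s)$ be random and $U=PF(s)$. A bar denotes expectation and a tilde an independent copy. With $t_j=\min(s_j,12)$, put
$$\mathcal V_j=\mathbb E(c_j-\tilde c_j)^2,\quad \mathcal S_j=\mathbb E(t_j-\tilde t_j)^2,\quad \mathcal T_j=\Pr(s_j\le3)\,\mathbb E(s_j-12)_+ .$$
Let $\mathcal V,\mathcal S,\mathcal T$ be the sums over $j\le q$. In this subsection, $C$ and $\gamma$ denote positive absolute constants that may change from line to line.

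***Lemma 2:*** *There are absolute constants $\kappa_0\in(0,1/2]$ and $C_1$ such that, if $\kappa\le\kappa_0$,*
$$H(\bar U)\le\sum_jh(\bar s_j)-\frac{\mathcal V}{14}+C_1(\mu^2\mathcal S+\mu\mathcal T).$$

*Proof:* Let $Z=[P\,\mathrm{diag}(s),0]$, $Y=[P\,\mathrm{diag}(t),0]$ and $\delta=\nu-\tilde\nu$. Since $c$ vanishes beyond $3$, we have $a:=Z\nu=Y\nu$. Define
$$K=\tfrac12\mathbb E(a-\tilde a)\delta^T,\qquad b=\bar a-\bar Y\bar\nu=\tfrac12\mathbb E(Y-\tilde Y)\delta,\qquad e=b+2K\bar\nu,$$
$$d=(\bar Z-\bar Y)\bar\nu,\qquad v=1-\|\bar\nu\|^2=\tfrac12\mathbb E\|\delta\|^2 .$$
We have $\|Y\|_2\le12$, $\|\delta\|^2\le2\sum_{j\le q}\delta_j^2$ and $\bar c_j\le\mu\Pr(s_j\le3)$. Consequently

$$\|a\|,\|e\|\le C\kappa,\quad v\le\mathcal V,\quad\|K\|_F\le C\kappa\sqrt{\mathcal V},\quad\|d\|\le\mu\mathcal T.\tag{14}$$

*Step 1: Undoing the mean reflection.* Put $E=2e\bar\nu^T-2K$ and $W=\bar Z+E$. We have $\bar U=\bar Z-2K-2\bar a\bar\nu^T$ and $(\bar Z-2K)\bar\nu=d+\bar a-e$. Expanding both Gram matrices gives
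$$\bar U\bar U^T-WW^T=-2\big[d(\bar a+e)^T+(\bar a+e)d^T\big]-4v(\bar a\bar a^T-ee^T).$$
By (8), (14) and $R\le\|\cdot\|_*$, it follows that $H(\bar U)\le H(W)+C(\mu\mathcal T+\kappa^2\mathcal V)$.

Set $\bar s_{q+1}=0$, $\omega_j=f'(\bar s_j^2)\le1$ and $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_{q+1})$. By (8) and concavity,
$$H(W)\le\sum_{j\le q+1}\big[h(\bar s_j)+\omega_j(\|\bar Z_j+E_j\|^2-\bar s_j^2)\big].$$
For $j\le q$, the column $E_j=2\,\mathbb E\,c_j(e-a+\bar a)$ has norm at most $C\mu\Pr(s_j\le3)$. Hence $|\langle(\bar Z-\bar Y)\Omega,E\rangle|\le C\mu\mathcal T$. Writing $D_j=\bar s_j^2-\|\bar Z_j\|^2$, we obtain

$$\begin{aligned}H(\bar U)\le{}&\sum_jh(\bar s_j)-\sum_j\omega_jD_j-4\langle\bar Y\Omega,K\rangle+4\langle\bar Y\Omega\bar\nu,e\rangle\\&+\|E\|_F^2+C(\mu\mathcal T+\kappa^2\mathcal V).\end{aligned}\tag{15}$$

*Step 2: The gain from variation of $P$.* Let $B$ have columns $B_j=\min(t_j,\tilde t_j)(P_j-\tilde P_j)$ and a zero last column. Put $\mathcal B_j=\mathbb E\|B_j\|^2$ and $\mathcal B=\sum_j\mathcal B_j$. First,
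$$D_j=\tfrac12\mathbb E\,s_j\tilde s_j\|P_j-\tilde P_j\|^2\ge\mathcal B_j/2.$$
Second, for a unit vector $n_j$ with $\bar Z_j=\|\bar Z_j\|n_j$,
$$\mathcal B_j\le48\,\mathbb E\,s_j\|P_j-n_j\|^2=96(\bar s_j-\|\bar Z_j\|).$$
Together these give $(1+\bar s_j)\mathcal B_j\le98D_j$. Since $\omega_j\ge1/(2+2\bar s_j)$ by (4),

$$\sum_j\omega_jD_j\ge\mathcal B/196.\tag{16}$$

*Step 3: A fluctuation bound.* We have the decomposition

$$Y-\tilde Y=[P\,\mathrm{diag}((t-\tilde t)_+),0]-[\tilde P\,\mathrm{diag}((\tilde t-t)_+),0]+B.\tag{17}$$

Put $\mathcal N=\mu^2\mathcal S+\kappa^2\mathcal B$. For any random vector $z$ with $|z_j|\le\mu$ for $j\le q$,

$$\mathbb E\|(Y-\tilde Y)z\|^2\le3\mathcal N,\qquad\mathbb E\|(Y-\bar Y)z\|^2\le3\mathcal N.\tag{18}$$

The first bound follows from (17), the orthonormality of the columns of $P$ and of $\tilde P$, and $\|Bz\|\le\kappa\|B\|_F$. For the second, apply the first to a copy independent of $(P,s,z)$ and use Jensen's inequality. In particular $\|b\|^2\le\mathcal N$, so

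$$\|E\|_F^2\le C(\mathcal N+\kappa^2\mathcal V).\tag{19}$$

*Step 4: The gain from variation of $\nu$.* Write
$$a-\tilde a=Y\delta+(Y-\tilde Y)\tilde\nu,\qquad\bar Y\Omega\delta=Y\Omega\delta-(Y-\bar Y)\Omega\delta.$$
The columns of $Y$ are orthogonal, so (18) gives
$$2\langle\bar Y\Omega,K\rangle=\mathbb E\langle\bar Y\Omega\delta,a-\tilde a\rangle\ge\sum_{j\le q}\omega_j\,\mathbb E\,t_j^2\delta_j^2-C(\sqrt{\mathcal{NV}}+\mathcal N).$$
If $\delta_j\ne0$, then $\max(t_j,\tilde t_j)\ge2$. By symmetry, $\mathbb E\,t_j^2\delta_j^2\ge2\mathcal V_j$. If $\bar s_j\le13$, then $\omega_j\ge1/28$. Otherwise $\mathbb E(s_j-12)_+\ge1$, and so $\mathcal V_j\le2\mu^2\mathcal T_j$. Therefore

$$2\langle\bar Y\Omega,K\rangle\ge\frac{\mathcal V}{14}-\mu\mathcal T-C(\sqrt{\mathcal{NV}}+\mathcal N).\tag{20}$$

*Step 5: The coupling between columns.* Let $z_0=\bar Y\Omega\bar\nu$, so that $\|z_0\|\le12\kappa$. Since $\|\nu\|=1$, we have $K\bar\nu=-\frac12\mathbb E(a-\bar a)\|\nu-\bar\nu\|^2$. Thus $|\langle z_0,K\bar\nu\rangle|\le C\kappa^2\mathcal V$.

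By (17) and symmetry, $b=\mathbb EP\beta+\frac12\mathbb EB\delta$, where $\beta_j=(t_j-\tilde t_j)_+\delta_j$ for $j\le q$. The second part contributes at most $C\kappa\sqrt{\mathcal{BV}}$ to $|\langle z_0,b\rangle|$. For the first part, orthogonality gives
$$\langle z_0,P\beta\rangle=\sum_{j\le q}t_j\omega_j\bar c_j\beta_j-\langle(Y-\bar Y)\Omega\bar\nu,P\beta\rangle .$$
By (18), the expected absolute value is at most $12\mu\sqrt{\mathcal{SV}}+\mu\sqrt{3\mathcal{NS}}$. Hence

$$|\langle z_0,e\rangle|\le C(\sqrt{\mathcal{NV}}+\mathcal N+\kappa^2\mathcal V).\tag{21}$$

Substituting (16) and (19)–(21) into (15) yields
$$H(\bar U)\le\sum_jh(\bar s_j)-\frac{\mathcal B}{196}-\frac{\mathcal V}7+C\big(\sqrt{\mathcal{NV}}+\mathcal N+\kappa^2\mathcal V+\mu\mathcal T\big).$$
Now use $C\sqrt{\mathcal{NV}}\le\mathcal V/28+7C^2\mathcal N$, and choose $\kappa_0$ small enough to absorb the terms in $\kappa^2\mathcal B$ and $\kappa^2\mathcal V$. ■

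The remaining inequality involves one coordinate at a time.

***Lemma 3:*** *There are absolute constants $\theta>0$ and $\rho_0\in(0,1/4]$ such that, if $\rho\le\rho_0$ and $\eta\le\theta\rho^2$, then for each $j$*
$$h(\bar s_j)-\frac{\mathcal V_j}{14}+C_1(\mu^2\mathcal S_j+\mu\mathcal T_j)\le\mathbb Eh(s_j).$$

*Proof:* We drop the index. By (5),
$$h''(u)\ge2(1+u^2)^{p-1}[\phi(u)^2-3\eta],\qquad\phi(u)=\frac{1-3u^2/17}{1+u^2}.$$
The function $\phi$ is strictly decreasing and has a simple zero at $s_0$. Hence, for all small $\theta$ and with $\gamma$ independent of $\theta$,

$$h''\ge-6\theta\rho^2\text{ on }J,\quad h''\ge\gamma\rho^2\text{ on }[0,12]\setminus J,\quad h''(u)\ge\gamma/u\text{ for }u\ge6.\tag{22}$$

Write $h=h_+-h_-$, where $h_+''$ and $h_-''$ are the positive and negative parts of $h''$. For $s\le\tilde s$ define
$$\Lambda=\frac{h_+(s)+h_+(\tilde s)}2-h_+\Big(\frac{s+\tilde s}2\Big)=\frac12\int_s^{\tilde s}\min(u-s,\tilde s-u)\,h_+''(u)\,du,$$
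$$\ell=\tilde t-t,\qquad\ell_J=|[s,\tilde s]\cap J|,\qquad\chi=1_{\{s\le3\}}(\tilde s-12)_+,$$
and extend these symmetrically. Then $\mathcal V=\rho^2\mathbb E\ell_J^2$, $\mathcal S=\mathbb E\ell^2$ and $2\mathcal T=\mathbb E\chi$.

Convexity of $h_+$ gives $\mathbb Eh_+(s)-h_+(\bar s)\ge\mathbb E\Lambda$. Convexity of $h_-$ and (22) give
$$\begin{aligned}\mathbb Eh_-(s)-h_-(\bar s)&\le\tfrac12\mathbb E\big(h_-'(\tilde s)-h_-'(s)\big)(\tilde s-s)\\&\le3\theta\rho^2\,\mathbb E\,\ell_J|\tilde s-s|\le3\theta\rho^2\,\mathbb E(\ell^2+\chi).\end{aligned}$$

We claim that, pointwise,

$$\Lambda+\rho^2\ell_J^2/14\ge\gamma(\rho^2\ell^2+\chi).\tag{23}$$

If $\ell_J\ge\ell/4$, the second term on the left controls $\rho^2\ell^2$. Otherwise the middle half of $[t,\tilde t]$ contains a set of length $\ell/4$ outside $J$, and (22) gives $\Lambda\ge\gamma\rho^2\ell^2$. If $\chi>0$, integration over $[\tilde s/2,3\tilde s/4]$ gives $\Lambda\ge\gamma\tilde s\ge\gamma\chi$. This proves (23).

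For small $\theta$ and $\rho_0$, the right side of (23) is at least
$$3\theta\rho^2(\ell^2+\chi)+4C_1\rho^4\ell^2+C_1\rho^2\chi.$$
Taking expectations proves the lemma. ■

***Theorem 4:*** *For $f=f_p$ with $1/2\le p<9/17$, we have $w^*\le r+\lceil C\eta^2r\rceil$.*

*Proof:* Take $\rho=\sqrt{\eta/\theta}$ and $q_0=\lfloor(\kappa_0\theta/(2\eta))^2\rfloor$. There is an absolute $\eta_0>0$ such that $\eta\le\eta_0$ implies $\rho\le\rho_0$ and $q_0\ge1$. By Lemmas 2 and 3, the family (13) is then Jensen for every $q\le q_0$, and Proposition 1(b) applies. For $\eta>\eta_0$, use Theorem 2 and take $C\ge4/\eta_0^2$. ■

## IV. Lower Bound Analysis

In this section $f$ is any admissible function and $k=w-r$. For two tight pairs, Definition 1 gives

$$R\big(\tfrac14(U_1+U_2)(V_1+V_2)^T\big)\le\tfrac12\big[R(U_1V_1^T)+R(U_2V_2^T)\big].\tag{24}$$

The difficulty is that the tight pairs are unknown. They may be unbalanced, and they may depend discontinuously on their product.

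### A. Formulations Without Spare Columns

We bound the dimension of the set of tight pairs by the inertia of a Hessian. Pass [14] uses a similar signature argument for supports of optimal transport plans.

***Theorem 5:*** *For all $m,n\ge r$, we have $w^*=r$ if and only if $h$ is convex.*

*Proof:* Sufficiency is (10). For necessity, suppose that $G$ has width $r$ and that $h''(s)<0$ for some $s>0$. If $X$ is an invertible $r\times r$ block padded with zeros, then both of its factors are supported on their first $r$ rows. We may therefore assume $m=n=r$.

The function $\Phi(U,V)=R(UV^T)$ is smooth on pairs of invertible matrices. Let $x=s^2$, and let $A,B$ be symmetric. Since $\nabla R(xI)=f'(x)I$, the coefficient of $t^2$ in $\Phi(s(I+tA),s(I+tB))$ is
$$xf'(x)\,\mathrm{Tr}(AB)+\frac{x^2f''(x)}2\|A+B\|_F^2=\frac x8h''(s)\|A+B\|_F^2-\frac x4f'(x)\|A-B\|_F^2.$$
This is negative definite in $(A,B)$. Thus $\nabla^2\Phi(sI,sI)$ has at least $r^2+r$ negative eigenvalues.

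The linear change of variables $(U,V)\mapsto(UM,VM^{-T})$ preserves $\Phi$. With $M=V^T/s$, it sends a given pair to $(UV^T/s,sI)$. Hence the same eigenvalue count holds whenever $UV^T$ lies in a small open neighborhood $\mathcal O$ of $xI$.

Fix a pair with product in $\mathcal O$. Let $\pi$ be the orthogonal projection onto the nonnegative eigenspace of its Hessian, which has dimension at most $r^2-r$. On a small ball around this pair,
$$\nabla^2\Phi[d,d]\le\beta\|\pi d\|^2-\alpha\|d\|^2\quad\text{for all }d,$$
with some $\alpha,\beta>0$. If $z_1,z_2$ are tight pairs in the ball, then (24) forbids strict concavity of $\Phi$ on the segment between them. So $\alpha\|z_1-z_2\|^2\le\beta\|\pi(z_1-z_2)\|^2$.

The tight pairs in the ball are thus a Lipschitz image of a subset of $\mathbb R^{r^2-r}$, and their products form a null set in $\mathbb R^{r\times r}$. Countably many such balls cover all pairs with product in $\mathcal O$. This contradicts property 2. ■

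### B. A Linear Number of Spare Columns

We first show that any two factorizations can be aligned in all but $k$ directions.

***Lemma 4:*** *Let $A_i,B_i\in\mathbb R^{r\times(r+k)}$ satisfy $A_iB_i^T=I$ for $i=1,2$, and let $\alpha_1,\alpha_2>0$. There is an orthogonal $r\times r$ matrix $O$ such that*
$$Y=(\alpha_1A_1+\alpha_2OA_2)(\alpha_1B_1+\alpha_2OB_2)^T$$
*has at least $r-k$ singular values of size at least $(\alpha_1+\alpha_2)^2$.*

*Proof:* Choose $O$ so that $T=OA_2B_1^T$ is symmetric positive semidefinite, and put $S=A_1B_2^TO^T$. Then $Y=(\alpha_1^2+\alpha_2^2)I+\alpha_1\alpha_2(S+T)$.

The matrix $B_2^TA_2$ is idempotent of rank $r$, so $I-ST=A_1(I-B_2^TA_2)B_1^T$ has rank at most $k$. The map $T$ is injective on the kernel of $I-ST$. For $z$ in this kernel and $y=Tz$,
$$\langle(S+T)y,y\rangle=\langle z,(T+T^3)z\rangle\ge2\|y\|^2 .$$
Thus $\|Yy\|\ge(\alpha_1+\alpha_2)^2\|y\|$ on a subspace of dimension at least $r-k$. ■

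A left-invariant $G$ allows this alignment directly. For general $G$ we obtain it approximately from concentration of measure, in the spirit of Gromov and Milman [15].

We use the following result [16, Th. 5.17]. If $F$ is 1-Lipschitz on $SO(d)\times SO(d)$ for the Frobenius metric, then under Haar measure
$$\Pr(F\ge\mathbb EF+t)\le e^{-(d-2)t^2/24}.$$
Keeping the first $r<d$ columns transfers this bound to $\mathrm{St}(d,r)^2$. Applying it to plus and minus the distance from a set shows that two closed sets of measure at least $\alpha$ have distance at most

$$2\sqrt{24\log(1/\alpha)/(d-2)}.\tag{25}$$

***Theorem 6:*** *Let $\Delta=\Delta(f)>0$.*

*(a) Every left-invariant formulation has $k\ge\Delta r$.*

*(b) There is $C_f$, depending only on $f$, such that if $\min(m,n)\ge C_fr$, every formulation has $k\ge\Delta r/6$.*

*Proof:* Let $s_1,s_2>0$, $\alpha_i=s_i/2$ and $\bar s=\alpha_1+\alpha_2$. For each $P\in\mathrm{St}(m,r)$, $Q\in\mathrm{St}(n,r)$ and $i=1,2$, select a tight pair $(U_i,V_i)$ for $s_i^2PQ^T$. Put $A_i=P^TU_i/s_i$ and $B_i=Q^TV_i/s_i$, so that $A_iB_i^T=I$.

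For (a), fix $P,Q$ and take $O$ from Lemma 4. Multiply $U_2$ on the left by $POP^T+I-PP^T$ and $V_2$ by $QOQ^T+I-QQ^T$. The pair remains tight, and the midpoint product in (24) compresses to $Y$. Hence $(r-k)h(\bar s)\le r(h(s_1)+h(s_2))/2$, which proves (a).

For (b), we may assume $k\le r$. Choose $s_1,s_2$ with

$$\frac{h(s_1)+h(s_2)}{2h(\bar s)}<1-\frac56\Delta.\tag{26}$$

Below, $C$ depends only on $s_1,s_2$, and $\delta\in(0,1)$ is a small parameter fixed at the end.

*Step 1: Bounded coordinates.* Fix a tight pair $(U_0,V_0)$ for some $P_0Q_0^T$ with orthonormal $r$-frames $P_0,Q_0$. Put $A_0=P_0^TU_0$, $B_0=Q_0^TV_0$ and $\Pi=B_0^TA_0$. Then $I-\Pi$ has rank $k$.

Let $d=\min(m,n)-2r$. From now on, restrict the columns of $P$ and $Q$ to fixed $d$-dimensional subspaces orthogonal to the ranges of $U_0$ and $V_0$, respectively. Put $M_i=A_iB_0^T$ and $N_i=B_iA_0^T$. These satisfy
$$P^T(U_i+U_0)(V_i+V_0)^TQ_0=s_iM_i,\qquad P_0^T(U_i+U_0)(V_i+V_0)^TQ=s_iN_i^T.$$
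By (24), both $R(s_iM_i/4)$ and $R(s_iN_i/4)$ are at most $r(h(s_i)+h(1))/2$. Since $f$ is unbounded, there is $L\ge1$, depending only on $f,s_1,s_2,\delta$, such that $M_i$ and $N_i$ each have at most $\delta r$ singular values above $L$.

*Step 2: A finite coloring.* Put $\varepsilon=\delta/L^2$. The spectral-norm ball of radius $L$ in $\mathbb R^{r\times r}$ has an $\varepsilon$-net with at most $(3L/\varepsilon)^{r^2}$ points. Each of $M_i,N_i$ is the sum of a net point, a matrix of spectral norm at most $\varepsilon$, and a matrix of rank at most $\delta r$.

For each $i$, color $(P,Q)$ by these two net points. Some color class $\mathcal K_i$ has a closure of measure at least $(3L/\varepsilon)^{-2r^2}$. Taking closures makes measurability of the selection unnecessary. Let $(\hat M_i,\hat N_i)$ be the color of $\mathcal K_i$. Pick one member of each class, mark its matrices with a circle, and apply Lemma 4 to $A_i^\circ,B_i^\circ$ to obtain $O$ and $Y$.

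*Step 3: Approximate alignment.* The map $(P,Q)\mapsto(PO,QO)$ preserves measure. By (25), if $d/r$ exceeds a constant depending only on $L$ and $\delta$, there are $(P_i,Q_i)\in\mathcal K_i$ with
$$\|P_2-P_1O\|_F^2+\|Q_2-Q_1O\|_F^2\le\varepsilon^2\delta r.$$
Each of the two differences is therefore the sum of a matrix of spectral norm at most $\varepsilon$ and one of rank at most $\delta r$.

*Step 4: Counting singular values.* Let $(U_i,V_i)$ now be the pair selected at $(P_i,Q_i)$, and let $X$ be the midpoint product in (24). Sylvester's inequality gives $\mathrm{rank}\,U_i+\mathrm{rank}\,V_i\le2r+k$. The ranges of $U_i,V_i$ contain those of $P_i,Q_i$, so
$$\mathrm{rank}(U_i-s_iP_iA_i)+\mathrm{rank}(V_i-s_iQ_iB_i)\le k.$$
Discard these remainders, and then insert $\Pi$ between the two factors. This changes $X$ by rank at most $3k$ and produces
$$X'=(\alpha_1P_1M_1+\alpha_2P_2M_2)(\alpha_1Q_1N_1+\alpha_2Q_2N_2)^T.$$
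Inserting $\Pi$ in $P_1YQ_1^T$ changes it by rank at most $k$ and produces
$$X''=P_1(\alpha_1M_1^\circ+\alpha_2OM_2^\circ)(\alpha_1N_1^\circ+\alpha_2ON_2^\circ)^TQ_1^T.$$

By Steps 2 and 3, the left factors of $X'$ and $X''$ both equal $P_1(\alpha_1\hat M_1+\alpha_2O\hat M_2)$, up to a term of rank at most $3\delta r$ and a term of spectral norm at most $CL\varepsilon$. This common matrix has norm at most $CL$. The corresponding statements hold for the right factors.

It follows that $X-P_1YQ_1^T$ is the sum of a matrix of rank at most $4k+C\delta r$ and one of spectral norm at most $CL^2\varepsilon=C\delta$. By Lemma 4 and Weyl's inequalities, at least $r-5k-C\delta r$ singular values of $X$ are at least $\bar s^2-C\delta$. For small $\delta$, inequality (24) gives
$$1-\frac{5k}r\le C\delta+\frac{h(s_1)+h(s_2)}{2f(\bar s^2-C\delta)}.$$
By (26), we can fix $\delta$, depending only on $f$, so that the right side is below $1-\frac56\Delta$. This also fixes $C_f$ and proves (b). ■

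Theorems 3, 5 and 6 give a dichotomy for the penalties of Theorem 3. When $\min(m,n)\ge C_fr$, the least number of spare columns is either zero or of order $r$, with constants depending on $f$.

### C. Obstructions at Every Width

The last two obstructions are elementary. The first shows that breaking the symmetry, as in Section III, is necessary. In particular, for $p<9/17$ no convex function of the singular values of the two factors gives a formulation. In this sense the assertion of [1] is correct below $9/17$.

***Proposition 2:*** *(a) If a formulation satisfies $G(UO,VO)=G(U,V)$ for all orthogonal $O$, then $h$ is convex.*

*(b) If any formulation exists, then $x\le2f^{-1}(2)f(x)^2$ whenever $f(x)\ge2$.*

*Proof:* (a) Take tight pairs for $s_i^2e_1e_1^T$, $i=1,2$. Write the first rows of their factors as $s_i(\xi_i+\zeta_i)^T$ and $s_i(\xi_i-\zeta_i)^T$, so that $\|\xi_i\|^2=1+\|\zeta_i\|^2$. After the second pair is multiplied on the right by $O^T$, the $(1,1)$ entry of the midpoint product is
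$$\tfrac14\big[s_1^2+s_2^2+2s_1s_2\langle O,\xi_1\xi_2^T-\zeta_1\zeta_2^T\rangle\big].$$
The maximum of the inner product over $O$ is
$$\|\xi_1\xi_2^T-\zeta_1\zeta_2^T\|_*\ge\|\xi_1\|\|\xi_2\|-\|\zeta_1\|\|\zeta_2\|\ge1.$$
Thus (24) gives $h(\frac{s_1+s_2}2)\le\frac12(h(s_1)+h(s_2))$.

(b) Join a tight pair for $0$ to a tight pair for $xe_1e_1^T$ by a segment. The $(1,1)$ entry of the product along it is a polynomial $\pi(t)$ of degree at most two. It satisfies $\pi(0)=0$, $\pi(1)=x$ and $f(|\pi(t)|)\le tf(x)$ on $[0,1]$. With $F=f(x)$, Lagrange interpolation gives
$$x=F(2-F)\,\pi(1/F)+\tfrac12F(F-1)\,\pi(2/F)\le2f^{-1}(2)F^2.\qquad■$$

*Proof of Theorem 1:* Part (i) follows from Theorem 5 and (5). The upper bounds in (ii) are Theorems 2 and 4, and the lower bound follows from Theorem 6(b) and (7). Part (iii) follows from Proposition 2(b), since $f_p(x)\le x^p$. ■

## V. Conclusion

With a common smoothing parameter, the modified Schatten-p norm has a convex two-factor formulation exactly when $p\ge1/2$. It has one without spare columns exactly when $p\ge9/17$. Between these thresholds, the number of spare columns needed is of order $\lceil(9/17-p)^2r\rceil$, for arbitrary regularizers when $\min(m,n)\ge C_pr$ and for left-invariant regularizers in all dimensions.

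Several questions remain for future work. Formula (10) needs only column norms, but the regularizers below $9/17$ are convex envelopes that may take the value $+\infty$, and we have not given a fast proximal algorithm for them. We do not know whether the dimension condition in Theorem 6(b) can be removed, and the constants are not optimized. Unequal smoothing parameters $\epsilon_i$ are not treated here.
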